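# The Measurement Cost of an Unknown Scale Under a Generative Compound Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative compound Gaussian prior models a signal as the entrywise product of a Gaussian vector and a scale vector produced by a neural network. An oracle that knows the scale reconstructs the signal with a Wiener filter. We ask how many Gaussian measurements this knowledge is worth, and show that the answer is additive. If the generator has entropy $H$, maximum marginal likelihood matches, with leading constant one, the error per measurement of an oracle that sees $O(H)$ fewer measurements. No condition is placed on the sparsity, dynamic range, or identifiability of the scales. For every scale profile with enough residual degrees of freedom, we construct a generator on which every estimator pays $\Omega(H)$ measurements. We also show that the joint maximum a posteriori cost originally proposed for this prior can fail with polynomially many measurements, under every tuning, where logarithmically many additional measurements suffice for marginal likelihood.

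## I. Introduction

### A. Motivation

Compressive sensing (CS) recovers a signal from few linear measurements by exploiting prior information. Bora *et al.* [2] supplied this information by confining the signal to the range of a generator, such as that of a generative adversarial network (GAN). The number of measurements is then governed by the entropy of that range, but the error cannot fall below the distance from the signal to the range.

Lyons, Raj, and Cheney [1] instead let the generator produce only the scale variable of a compound Gaussian (CG) signal. They analyze an alternating direction method of multipliers (ADMM) for this CG-GAN prior and observe that its accuracy keeps improving with more measurements. They do not bound the reconstruction error.

The prior has two parts. Its Gaussian part is full-dimensional and must be paid for even when the scale is known. Its scale has low entropy, but is observed only through one undersampled Gaussian draw. This suggests the question studied here: *how many additional measurements does it cost not to know the scale?*

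The closest earlier results do not determine this cost:

- The same observation model arises in speckle imaging. Zhou, Jalali, and Maleki [3] analyze its likelihood, and Xing, Jana, and Maleki [4] obtain minimax rates. Their target is the scale itself, with nonzero entries bounded above and below.
- For Gaussian mixtures, Yu and Sapiro [5] select among Wiener filters, and Renna *et al.* [6] locate the low-noise phase transition. For general priors, Jalal *et al.* [7] show that posterior sampling is near optimal, with multiplicative losses in both the error and the number of measurements. Oracle results for marginal likelihood such as [8] likewise hold up to multiplicative factors.
- Aggregation of linear estimators achieves leading constant one without sample splitting [9], [10], but for the in-sample loss. That loss ignores the null space of the sensing matrix.
- Cross validation [11] does control the reconstruction error. However, withholding $q$ of $m$ measurements typically costs a relative error of order $q/m$, and the optimal aggregation remainder [12] adds $H/q$. Balancing the two corresponds to $\sqrt{mH}$ additional measurements.

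We show that order $H$ is sufficient, and in general necessary.

### B. Contributions

For the CG-GAN prior with Gaussian measurements, we:

1. Prove that maximum marginal likelihood pays $O(H)$ additional measurements, uniformly over all scale profiles (Theorem 3). For a generator with $N$ values, $H=\log N$ at every noise level.
2. Prove a matching lower bound for every estimator (Theorem 4). Together, the two theorems identify the optimal relative excess error as $H/V$ once $V$, the number of residual degrees of freedom, exceeds a constant multiple of $H$.
3. Show that the cost function of [1] has no such guarantee, even for an affine generator with one latent variable (Proposition 5).

The main difficulty is that the likelihood compares scales only on the measurements taken, while most of the error lies in the null space of the sensing matrix. We treat a block of $O(H)$ measurements as a validation set in the analysis only. Rotation invariance prevents the likelihood from overfitting that block.

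### C. Preliminaries

We observe
$$y=Ac+\sigma\nu\in\mathbb R^m, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\nu$ have independent $\mathcal N(0,1)$ entries and $\sigma>0$ is known. The normalization of $A$ in [1] follows on dividing by $\sqrt m$.

*1) CG-GAN Prior:* For a generator $G$ and an unknown latent vector $x^*$,
$$c=z\odot u,\qquad z=G(x^*),\qquad u\sim\mathcal N(0,I), \tag{2}$$
with $u$ independent of $(A,\nu)$. In the configuration used for its experiments, [1] minimizes
$$\tfrac12\|y-A(w\odot u)\|^2+\tfrac\lambda2\|u\|^2+\mu\|w\|_1 \tag{3}$$
over $u\in\mathbb R^n$ and $w=G(x)$.

*2) The Oracle and the Overhead:* Let $\Sigma=\mathrm{Diag}(z)^2$, and let $A_k$ contain the first $k$ rows of $A$. Set
$$
\begin{aligned}
K_k&=A_k\Sigma A_k^T+\sigma^2I,& \Theta_k&=K_k^{-1},& W_k&=\Sigma A_k^T\Theta_k,\\
\hat c_k&=W_ky_{1:k},& S_k&=\Sigma-W_kA_k\Sigma,& E_k&=\sigma^2+\operatorname{tr}S_k .
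\end{aligned}\tag{4}
$$
An oracle that knows $z$ and sees $k$ measurements has posterior $\mathcal N(\hat c_k,S_k)$. Hence any estimate $\hat c$ computed from $(A,y)$ satisfies
$$\operatorname{Err}(\hat c):=\sigma^2+\mathbb E\big[\|\hat c-c\|^2\mid A,y\big]=E_m+\|\hat c-\hat c_m\|^2. \tag{5}$$
The *overhead* of $\hat c$ is the least integer $T\in[0,m)$ such that
$$\frac{\operatorname{Err}(\hat c)}{m}\le\frac{E_{m-T}}{m-T}, \tag{6}$$
or $m$ if there is none. The right side increases with $T$. Section IV explains why errors are normalized by the number of measurements.

## II. Marginal Likelihood with CG-GAN Prior

For a candidate scale $w$, let $K(w)=A\,\mathrm{Diag}(w)^2A^T+\sigma^2I$. We take $\lambda=\sigma^2$ in (3) and replace its last term, obtaining
$$\tfrac12\|y-A(w\odot u)\|^2+\tfrac{\sigma^2}2\|u\|^2+\tfrac{\sigma^2}{2}\log\det K(w). \tag{7}$$
Minimizing over $u$ gives the estimate $\hat c(w)=\mathrm{Diag}(w)^2A^TK(w)^{-1}y$ and the value $\sigma^2\ell(w)$, where
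$$\ell(w)=\tfrac12y^TK(w)^{-1}y+\tfrac12\log\det K(w). \tag{8}$$
Up to a constant, this is the negative log marginal likelihood used in sparse Bayesian learning [13] and in [3]. The criterion is classical, and our contribution is its analysis.

We call $w$ *$t$-plausible* if
$$\ell(w)\le\ell(z)+t. \tag{9}$$
Our guarantee covers all plausible outputs of $G$ simultaneously. In particular, it covers any scale obtained by minimizing $\ell$ over the range of $G$ to within $t$.

## III. Recovery Results

### A. Preliminaries

We use the following conventions here and in the Appendix.

1. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
2. The constants $C$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, are absolute.
3. A hypothesis $a\gg b$ means $a\ge Cb$ for a sufficiently large absolute $C$.
4. Given $t\ge1$, "w.h.p." means with probability at least $1-Ce^{-t}$.
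5. For $k>m$, the objects in (4) are defined by appending independent measurements.

Let $\gamma_i$ be the eigenvalues of $\Sigma$. For real $s>0$, define $\kappa(s)>0$ and $V(s)$ by
$$
\sum_i\frac{\gamma_i}{\gamma_i+\kappa(s)}+\frac{\sigma^2}{\kappa(s)}=s,\qquad
V(s)=s-\sum_i\frac{\gamma_i^2}{(\gamma_i+\kappa(s))^2}. \tag{10}
$$
These are the effective regularization and the residual degrees of freedom familiar from ridge regression [14], [15].

### B. Core Theoretical Guarantees

First, we show that a plausible scale yields nearly the oracle estimate, even if it is far from $z$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Fix $z,w\in\mathbb R^n$, $t\ge1$, and $m>C_1t$. W.h.p., either $w$ is not $t$-plausible or both of the following hold:*
$$\operatorname{Err}(\hat c(w))\le C_1\,m\,\kappa(m-C_1t), \tag{11}$$
$$\|\hat c(w)-\hat c_m\|^2\le C_1\,\frac{t\,m\,\kappa(m)}{V(m)}\quad\text{if }V(m)\ge C_1t. \tag{12}$$

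Next, we bound from below what the oracle loses by discarding $T$ measurements.

**Proposition 2.** *Let $T$ be an integer with $t\ll T<m$. W.h.p.,*
$$\frac{E_{m-T}}{m-T}\gtrsim\kappa(m-T/2), \tag{13}$$
$$\frac{E_{m-T}}{m-T}-\frac{E_m}{m}\gtrsim\frac{T\,\kappa(m)}{V(m)}\quad\text{if }V(m)\gg T. \tag{14}$$

These propositions are proved in Appendices C and D. Combining them gives the main result.

**Theorem 3.** *Assume one of the following:*

- *$G$ takes at most $N$ values, and $H=\log N$.*
- *$G$ is $L$-Lipschitz on a subset of the ball of radius $x_\infty$ in $\mathbb R^d$, and $H=d\log\Gamma$, where $\Gamma=m+n+(Lx_\infty+\sup_x\|G(x)\|)/\sigma$.*

*Let $\delta\in(0,1)$, $t_0=H+\log(3/\delta)$, and $m>Ct_0$. For every $x^*$, with probability at least $1-\delta$, every $t_0$-plausible $w$ in the range of $G$ gives an estimate $\hat c(w)$ with overhead at most $Ct_0$. If $V(m)\ge Ct_0$, then on the same event*
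$$\operatorname{Err}(\hat c(w))\le\Big(1+\frac{Ct_0}{V(m)}\Big)E_m. \tag{15}$$

The proof is in Appendix E. Propositions 1 and 2 are proved for arbitrary positive semidefinite covariances. The finite case of Theorem 3 therefore also covers correlated Gaussian variables, and indeed any mixture of $N$ centered Gaussians.

Finally, the dependence on $H$ cannot be improved.

**Theorem 4.** *There is an absolute $\varepsilon_0>0$ with the following property. Take any $z$, $\sigma$, $m$, and $d\ge1$ with $V:=V(m)\gg d$. Put $\kappa=\kappa(m)$ and*
$$G(x)=\big(z,\ \sqrt\kappa\,x,\ \sqrt\kappa\,(\mathbf 1-x)\big)\in\mathbb R^{n+2d},\qquad x\in\{0,1\}^d. \tag{16}$$
*For every estimator $\hat c$ there is an $x^*$ such that, when the scale is $G(x^*)$, with probability at least $\varepsilon_0$ the overhead of $\hat c$ exceeds $\varepsilon_0d$ and*
$$\operatorname{Err}(\hat c)\ge(1+\varepsilon_0d/V)\,E_m .$$
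*Here $E_m$ belongs to the oracle that knows $G(x^*)$.*

The proof is in Appendix F. This generator has $H=d\log2$. Its values are permutations of one another, so they are equally difficult for the oracle.

## IV. Examples and Comparisons

*Sparse scales.* Suppose $z$ has $s<m$ nonzero entries and $\sigma\to0$. Then $V(m)\to m-s$. For a generator with $N$ values, $s+O(\varepsilon^{-1}\log(3N/\delta))$ measurements therefore give $1+\varepsilon$ times the oracle error, for $\varepsilon\in(0,1)$. The coefficient of $s$ is one.

*Power laws.* Let $z_i=i^{-a}$ with $a>1/2$, $n\ge2m$, and $\sigma^2\le m^{1-2a}$. With constants depending on $a$, (10) gives $\kappa(m)\asymp m^{-2a}$ and $V(m)\asymp m$. The relative excess in (15) is $O(t_0/m)$, compared with $\sqrt{t_0/m}$ from the sample splitting calculation in Section I-A.

*Flat scales.* This case explains the normalization in (6). Take $z=\mathbf 1$, $\sigma=1$, and $n=m^2$ in (16), so that $\kappa\asymp V\asymp m$. Theorem 4 forces an excess error of order $dm$. For $t\ll T\ll m$, Lemmas 1, 2, and 5 below give $E_{m-T}-E_m\lesssim T\|\Sigma\|_F^2/(m\kappa)\lesssim Td$ w.h.p. Without the normalization, no estimator could guarantee an overhead of $o(m)$.

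We now compare with the cost function (3).

**Proposition 5.** *Let $z\ge0$ satisfy $\|z\|_1\ge20m\|z\|>0$. Let $\mathcal I$ index its $4m$ smallest entries, and set*
$$G(x)=(1-x)z+x\,\frac{\|z\|_1}{4m}\mathbf 1_{\mathcal I},\qquad x\in[0,1].$$
*With probability at least $1-3e^{-m/8}$ over $A$, for all $y\ne0$, $\lambda>0$, and $\mu\ge0$, the reconstruction given by any global minimizer of (3) is supported on $\mathcal I$. When $x^*=0$, these coordinates carry at most a fraction $1/(100m)$ of $\mathbb E\|c\|^2$.*

The proof is in Appendix G. For a power law with $1/2<a<1$, the hypothesis holds up to $m\asymp n^{1-a}$. At that sample size, with $\sigma^2=m^{1-2a}$, cost (3) misses almost the whole signal. On the same generator, cost (7) has overhead $O(\log n)$ and error $O(m^{1-2a})\to0$ at fixed confidence. This generator is adversarial, so the proposition does not conflict with the experiments of [1].

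## V. Conclusion and Future Work

Under a CG-GAN prior, the measurement costs of the two parts add. The Gaussian variable costs what it costs the oracle, and the scale costs at most a constant multiple of the entropy of the generator. A log-determinant penalty attains this bound, whose order is optimal, while an $\ell_1$ penalty on the scale need not.

Our results are statistical and do not show that ADMM, or any efficient algorithm, reaches a plausible scale. They also leave open the sharp constant, the exact overhead when $V(m)\ll H$, and the case of structured operators such as the Radon transform.

## VI. Appendix

### A. Preliminary Tools

**Lemma 1.** *Let $g$ be a standard Gaussian vector, $\Omega$ a standard Gaussian matrix with $q$ rows, and $P\succeq0$ a fixed matrix.*

*(a) [16] With probability at least $1-2e^{-s}$,*
$$|g^TPg-\operatorname{tr}P|\le2\sqrt{s\|P\|\operatorname{tr}P}+2s\|P\|.$$
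*In particular, if $q\gg t$, then $\|\Omega F\|_F^2\asymp q\|F\|_F^2$ w.h.p. for any fixed matrix $F$.*

*(b) (Chevet's inequality and Gaussian concentration [17].) If $q\ge t$, then $\|\Omega P\Omega^T\|\lesssim\operatorname{tr}P+q\|P\|$ w.h.p.*

*(c) (Gordon [18].) If a closed subset $\mathcal T$ of the unit sphere satisfies $\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle\le\sqrt q/4$, then $\ker\Omega$ misses $\mathcal T$ with probability at least $1-e^{-q/10}$.*

*(d) Let $B\subseteq\{1,\dots,k\}$ have size $q\gg t$. If a random vector $v\in\mathbb R^k$ and a random $k\times k$ matrix $\Theta\succeq0$ have rotation invariant laws, then w.h.p. $\|v_B\|^2\asymp(q/k)\|v\|^2$ and $\operatorname{tr}\Theta_{BB}\le6(q/k)\operatorname{tr}\Theta$.*

*Proof of (d).* Write a uniform unit vector as $\theta=g/\|g\|$. Part (a) gives the first claim. Since $\|g\|$ and $\theta$ are independent, Jensen's inequality gives
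$$\mathbb Ee^{k\|\theta_B\|^2/4}\le\mathbb Ee^{\|g_B\|^2/4}=2^{q/2}.$$
Given the spectrum, $\operatorname{tr}\Theta_{BB}/\operatorname{tr}\Theta$ is a convex combination of variables distributed as $\|\theta_B\|^2$. It obeys the same moment bound, and Markov's inequality finishes the proof. ∎

The next lemma records the standard block inversion and Gaussian conditioning formulas.

**Lemma 2.** *Let $B=\{k+1,\dots,k+q\}$, $R=\sigma^2I+A_BS_kA_B^T$, and $r=y_B-A_B\hat c_k$. For every $y\in\mathbb R^{k+q}$,*
$$(\Theta_{k+q})_{BB}=R^{-1},\qquad(\Theta_{k+q}y)_B=R^{-1}r,$$
$$\hat c_{k+q}=\hat c_k+S_kA_B^TR^{-1}r,\qquad S_{k+q}=S_k-S_kA_B^TR^{-1}A_BS_k.$$
*If $c\sim\mathcal N(0,\Sigma)$ in (1), then $r\sim\mathcal N(0,R)$ given $A$.*

**Lemma 3.** *We have $0<V(s)\le s$, $s\kappa(s)\ge\sigma^2$, $|V'|\le1$, and $(\log\kappa)'=-1/V$. Thus, for $h\ge0$ and positive arguments,*
$$\frac{\kappa(s-h)}{\kappa(s)}\ge1+\frac h{V(s)},\qquad\frac{\kappa(s)}{\kappa(s+h)}\ge1+\frac h{V(s)}.$$
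*If $h\le V(s)/2$, then also $|\log(\kappa(s\pm h)/\kappa(s))|\le2h/V(s)$.*

*Proof.* With $p_i=\gamma_i/(\gamma_i+\kappa)$, we have
$$V=\sum_ip_i(1-p_i)+\frac{\sigma^2}\kappa=-\frac{ds}{d\log\kappa},\qquad
-\frac{dV}{d\log\kappa}=\sum_ip_i(1-p_i)(1-2p_i)+\frac{\sigma^2}\kappa.$$
The last expression is at most $V$ in absolute value. The bounds on $\kappa$ follow by integrating $1/V$. ∎

### B. Random Matrix Bounds

Approximations of the following kind are well studied [14], [15]. We need exponential tails for every spectrum, so we derive the required versions. The first proof combines Gaussian integration by parts with a moment argument in the spirit of Stein's method [19].

**Lemma 4.** *Define $X$ by $\kappa(X)=1/\operatorname{tr}\Theta_k$. Then $|X-k|\lesssim\sqrt{tV(k)}+t$ w.h.p.*

*Proof.* By rotation invariance, $K_k=\sigma^2I+\sum_i\gamma_ig_ig_i^T$ with independent standard Gaussian $g_i\in\mathbb R^k$. Drop the index $k$ and put
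$$\tau=\operatorname{tr}\Theta,\qquad b_i=\frac{\gamma_i}{1+\gamma_i\tau}\le\frac1\tau,\qquad\pi_{i,p}=\gamma_ig_i^T\Theta^pg_i.$$
Then $X=\sum_ib_i\tau+\sigma^2\tau$ is bounded, and $dX/d\tau=V(X)/\tau$. Also,
$$\sum_i\pi_{i,1}=k-\sigma^2\tau,\qquad\sum_i\pi_{i,p}\le\operatorname{tr}\Theta^{p-1}.$$
Differentiating in $g_i$ gives $\operatorname{div}(\Theta g_i)=\tau-\tau\pi_{i,1}-\pi_{i,2}$ and $\nabla\tau=-2\gamma_i\Theta^2g_i$. For smooth $f=f(\tau)$, integration by parts yields
$$\mathbb E\big[((1+\gamma_i\tau)\pi_{i,1}-\gamma_i\tau)f\big]=-\gamma_i\,\mathbb E[\pi_{i,2}f+2\pi_{i,3}f'].$$
Take $f=h(X)/(1+\gamma_i\tau)$ for a polynomial $h$, and sum over $i$. This gives
$$\mathbb E[(X-k)h(X)]=\mathbb E[\alpha h(X)]+2\,\mathbb E[\beta V(X)h'(X)],$$
where $\alpha=\sum_ib_i(\pi_{i,2}-2b_i\pi_{i,3})$ and $\beta=\sum_ib_i\pi_{i,3}/\tau$. Since $b_i\pi_{i,3}\le\pi_{i,2}$, we have $|\alpha|\le1$. Moreover, $0\le\beta\le\operatorname{tr}\Theta^2/\tau^2\le1$.

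Choose $h(X)=(X-k)^{2p-1}$ and use $V(X)\le V(k)+|X-k|$. By Hölder's inequality, $M=\|X-k\|_{L^{2p}}$ satisfies $M^2\le5pM+4pV(k)$. Hence $M\le5p+2\sqrt{pV(k)}$. Apply Markov's inequality with $p=\lceil t\rceil$. ∎

**Lemma 5.** *Let $\kappa=\kappa(k)$ and $V=V(k)\gg t$. Each of the following holds w.h.p.*

*(a) $|\kappa\operatorname{tr}\Theta_k-1|\lesssim\sqrt{t/V}$.*

*(b) $\|\Theta_k\|\lesssim1/(\kappa V)$.*

*(c) $\|k\kappa(\Theta_k)_{BB}-I\|\lesssim\sqrt{(q+t)/V}$ for a fixed $B$ of size $q\ll V$.*

*(d) $E_k\asymp k\kappa$ and $\|S_k\|\lesssim k\kappa/V$.*

*Proof.* Part (a) follows from Lemmas 3 and 4.

For (b), take $q=\lfloor V/2\rfloor$. Part (a) gives $\tau:=\operatorname{tr}\Theta_{k+q}\lesssim1/\kappa$. The spectrum of $K_k$ has the same law as that of the compression of $K_{k+q}$ to $\ker\Omega$, for an independent $q\times(k+q)$ Gaussian $\Omega$. By Cauchy–Schwarz, the unit vectors with $v^TK_{k+q}v\le q/(16\tau)$ form a set of Gaussian width at most $\sqrt q/4$. Lemma 1(c) gives $\lambda_{\min}(K_k)\gtrsim\kappa V$.

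For (c), conjugate $\Theta_k$ by an independent Haar rotation, which preserves its law, and condition on a spectrum satisfying (a) and (b). For a fixed unit $v$, the variable $v^T\Theta_kv$ is distributed as $g^T\Theta_kg/\|g\|^2$. Apply Lemma 1(a) to the numerator and denominator with $s=3q+t\ll V\le k$. Outside probability $4e^{-s}$,
$$|k\kappa\,v^T\Theta_kv-1|\lesssim\sqrt{s/V}.$$
A union bound over a $1/4$-net of size $9^q$ proves (c).

For (d), append $q=\lfloor\varepsilon V\rfloor$ rows, with $\varepsilon$ a small absolute constant. By (c) at $k+q$, all eigenvalues of $R$ in Lemma 2 are of order $k\kappa$. Since $A_B$ is independent of $S_k$, Lemma 1(a) gives $\operatorname{tr}R\asymp qE_k$. Applied to a top eigenvector of $S_k$, it also gives $\|R\|\gtrsim q\|S_k\|$. ∎

**Lemma 6.** *Let $k\gg t$, $0<j<k$, and $\eta=j\kappa(k-j)$. W.h.p.,*
$$\Big|\sqrt{\eta\operatorname{tr}(K_k+\eta I)^{-1}}-\sqrt j\Big|\lesssim\sqrt t. \tag{17}$$
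*If $j\gg t$, then w.h.p.*
$$E_k+j\|S_k\|\lesssim k\,\kappa(k-j). \tag{18}$$

*Proof.* Increase the noise variance to $\sigma^2+\eta$. By (10), this replaces $\kappa(k)$ by $\kappa(k-j)$ and $V(k)$ by $V(k-j)+j\ge j$. It can only increase $S_k$ and $E_k$. For $j\gg t$, both claims follow from Lemma 5(a) and (d).

For $j\lesssim t$, note that $\eta\operatorname{tr}(K_k+\eta I)^{-1}$ increases with $j$. Comparison with $j=Ct$ shows that it is $O(t)$, which proves (17). ∎

### C. Distance to the Oracle (Proof of Proposition 1)

A tilde denotes an object in (4), (10), or Lemma 2 built from $\tilde\Sigma=\mathrm{Diag}(w)^2$, with the same $A$ and $y$. We write $\tilde c_k$ for the corresponding estimate. An omitted index or argument equals $m$.

Let $p,\tilde p$ be the densities of $\mathcal N(0,K)$ and $\mathcal N(0,\tilde K)$. Then (9) is the event $\mathcal P=\{\tilde p(y)\ge e^{-t}p(y)\}$. We first strengthen the classical Hellinger affinity bound (see, e.g., [20]) by an exponential tilt.

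**Lemma 7.** *For $\eta\ge0$, let $M_\eta=\frac12[(K+\eta I)^{-1}+(\tilde K+\eta I)^{-1}]$. Outside an event of probability $e^{-t}$, on $\mathcal P$,*
$$\|(\Theta-\tilde\Theta)y\|^2\le48t\|M_0\|, \tag{19}$$
*and for all $\eta\ge0$,*
$$\big|\operatorname{tr}(K+\eta I)^{-1}-\operatorname{tr}(\tilde K+\eta I)^{-1}\big|^2\le48t\|M_\eta\|\operatorname{tr}M_\eta. \tag{20}$$

*Proof.* Fix $A$. Write the two inverses as $M_\eta^{1/2}(I\pm\Delta_\eta)M_\eta^{1/2}$, where $\|\Delta_\eta\|<1$. Put
$$\beta_\eta=-\log\det(I-\Delta_\eta^2),\qquad Q=\|\Delta_0M_0^{1/2}y\|^2.$$
The function $\sqrt{p\tilde p}$ is $e^{-\beta_0/4}$ times the density of $\mathcal N(0,M_0^{-1})$. If $a_i$ are the eigenvalues of $\Delta_0^2$, then
$$\mathbb E_p\Big[\sqrt{\tilde p/p}\;e^{(Q+\beta_0)/8}\Big]=\prod_i\frac{(1-a_i)^{1/8}}{(1-a_i/4)^{1/2}}\le1,$$
because $(1-a/4)^4\ge1-a$. By Markov's inequality, $\mathcal P\cap\{Q+\beta_0>12t\}$ has probability at most $e^{-t}$.

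Now (19) follows from $\|(\Theta-\tilde\Theta)y\|^2\le4\|M_0\|Q$. Adding independent noise cannot decrease the affinity, so $\|\Delta_\eta\|_F^2\le\beta_\eta\le\beta_0$. The trace difference in (20) equals $2\operatorname{tr}(M_\eta\Delta_\eta)$, and Cauchy–Schwarz completes the proof. ∎

We now prove Proposition 1. All random inequalities below hold on $\mathcal P$ outside an event of probability $O(e^{-t})$.

**Step 1: Comparing the two spectra.** The map $j\mapsto j\kappa(m-j)$ is an increasing bijection from $(0,m)$ to $(0,\infty)$. Denote its inverse by $j(\eta)$, and define $\tilde j(\eta)$ in the same way.

Since $\|M_\eta\|\le1/\eta$, (20) shows that the square roots of $\eta\operatorname{tr}(K+\eta I)^{-1}$ and $\eta\operatorname{tr}(\tilde K+\eta I)^{-1}$ differ by at most $5\sqrt t$. With (17), this gives, for each fixed $\eta$,
$$\Big|\sqrt{j(\eta)}-\sqrt{\tilde j(\eta)}\Big|\le C\sqrt t. \tag{21}$$
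This inequality is deterministic. If it fails for some $\eta$, then $\mathbb P(\mathcal P)\lesssim e^{-t}$ and we are done. We may therefore assume it for all $\eta$.

For $t\ll h<m/2$, apply (21) at $\eta=h\tilde\kappa(m-h)$. We obtain
$$h\tilde\kappa(m-h)=h'\kappa(m-h'),\qquad h'=h+O(\sqrt{ht}). \tag{22}$$
In particular,
$$\tilde\kappa(m-h)\le2\kappa(m-2h). \tag{23}$$

Suppose now that $V\gg t$. For $h\in\{V/8,V/4\}$, (22) and Lemma 3 give
$$\log\tilde\kappa(m-h)=\log\kappa(m-h)+O(\sqrt{t/V}).$$
Subtracting these two relations,
$$\frac{V/8}{\tilde V+V/4}\le\int_{m-V/4}^{m-V/8}\frac{ds}{\tilde V(s)}\le\frac16+O(\sqrt{t/V})\le\frac15.$$
Hence, using Lemma 3 again,
$$\tilde V\ge3V/8\quad\text{and}\quad\tilde\kappa\asymp\kappa\qquad\text{if }V\gg t. \tag{24}$$

**Step 2: A validation block.** Let $q=\lceil Ct\rceil$ with $C$ large, $k=m-q$, and let $B$ index the last $q$ rows. We may assume $m>4q$.

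By Lemma 2, $r^TR^{-1}r\sim\chi^2_q$, so it is at most $2q$ w.h.p. Under $\tilde p$, the variable $\tilde r^T\tilde R^{-1}\tilde r$ has the same law. Since $p\le e^t\tilde p$ on $\mathcal P$,
$$\mathbb P\big(\mathcal P,\ \tilde r^T\tilde R^{-1}\tilde r>2q\big)\le e^t\,\mathbb P(\chi_q^2>2q)\le e^{-t}.$$
Because $A_BS_k^2A_B^T\preceq\|S_k\|R$, Lemma 2 gives $\|\hat c_m-\hat c_k\|^2\le2q\|S_k\|$. The same holds with tildes.

Next, $r-\tilde r=A_B(\tilde c_k-\hat c_k)$, and $A_B$ is independent of $\tilde c_k-\hat c_k$. Lemma 1(a) and the triangle inequality yield
$$\|\tilde c_m-\hat c_m\|^2\lesssim q\big(\|S_k\|+\|\tilde S_k\|\big)+\frac{\|r-\tilde r\|^2}{q}. \tag{25}$$

**Step 3: Proof of (11).** Use (18) with $j=q$ and (23) with $h=2q$. They give
$$E_k+\tilde E_k+q\|S_k\|+q\|\tilde S_k\|\lesssim m\kappa(m-4q).$$
By Lemma 1(b), $\|R\|+\|\tilde R\|$ obeys the same bound. Also, $\|r\|^2\le2q\|R\|$ and $\|\tilde r\|^2\le2q\|\tilde R\|$. Substituting in (25), and using (5) and $E_m\le E_k$, proves (11).

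**Step 4: Proof of (12).** Assume $V\gg q$. By (24), Lemma 5 applies to both covariances. Thus
$$\|M_0\|\lesssim\frac1{\kappa V},\qquad\operatorname{tr}M_0\lesssim\frac1\kappa,\qquad\|S_k\|+\|\tilde S_k\|\lesssim\frac{m\kappa}V. \tag{26}$$
Inequality (20) at $\eta=0$ and Lemma 5(a) improve (24) to $\tilde\kappa/\kappa=1+O(\sqrt{t/V})$. By Lemmas 2 and 5(c), both $R$ and $\tilde R$ then equal $m\kappa(I+O(\sqrt{t/V}))$ in operator norm.

Put $v=(\Theta-\tilde\Theta)y$. Lemma 2 gives
$$r-\tilde r=\tilde Rv_B+(I-\tilde RR^{-1})r.$$
The second term has squared norm $O((t/V)\,qm\kappa)$.

For the first term, the transformation $(A,y)\mapsto(UA,Uy)$ preserves the law of the data for every orthogonal $U$, and sends $v$ to $Uv$. Lemma 1(d), (19), and (26) therefore give
$$\|\tilde Rv_B\|^2\lesssim(m\kappa)^2\,\frac qm\,\frac t{\kappa V}=\frac{qtm\kappa}V.$$
Substituting these bounds and (26) in (25) proves (12). ∎

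### D. Value of Additional Measurements (Proof of Proposition 2)

Put $k=m-T$.

For (13), let $j=T/2$ and $q=\lceil Ct\rceil\le j/4$. Apply Lemma 2 to rows $k+1,\dots,k+q$. By Cauchy–Schwarz and Lemma 1(a) and (d),
$$q^2\le\operatorname{tr}R\,\operatorname{tr}R^{-1}\lesssim qE_k\cdot\frac q{k+q}\operatorname{tr}\Theta_{k+q}.$$
Thus $E_k\gtrsim k\kappa(X)$, with $X$ as in Lemma 4 at $k+q$. Since $V(k+q)\le V(k+j)+j$ and $j\gg t$, that lemma gives
$$X\le k+q+\tfrac12V(k+q)+O(t)\le k+j+\tfrac12V(k+j).$$
By Lemma 3, $\kappa(X)\ge\kappa(k+j)/e$. This proves (13).

For (14), write $\kappa=\kappa(m)$ and $V=V(m)$. Lemmas 3 and 5(d) give $E_k\asymp m\kappa$, and
$$\frac{E_k}k-\frac{E_m}m=\frac{E_k-E_m}m+\frac{TE_k}{km}.$$
Both terms are nonnegative. Let $\Lambda$ be a large absolute constant.

**Case 1:** $\Lambda V>m$. The second term is of order $T\kappa/m\ge T\kappa/(\Lambda V)$.

**Case 2:** $\Lambda V\le m$. Let $q=\lfloor\Lambda V\rfloor$. By (18) and Lemma 3,
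$$E_{m+2q}\lesssim m\kappa(m+q)\lesssim m\kappa/\Lambda.$$
Choose $\Lambda$ so that $E_{m+2q}\le E_k/2$. The matrix $S_k-S_{m+2q}$ lies between $0$ and $S_k$, has rank at most $2q+T\lesssim V$, and has trace at least $E_k/2$. Consequently $\|S_k\|_F^2\gtrsim(m\kappa)^2/V$.

Now take $B=\{k+1,\dots,m\}$. Lemmas 2, 1(a), and 5(c) give
$$E_k-E_m\ge\frac{\|A_BS_k\|_F^2}{\|R\|}\gtrsim\frac{Tm\kappa}V.\qquad∎$$

### E. Overhead Bound (Proof of Theorem 3)

Take $t=C't_0$, with $C'$ a large absolute constant. If $G$ has $N$ values, a union bound gives (11) and (12) for all plausible values, outside probability $CNe^{-t}$.

In the Lipschitz case, rescale so that $\sigma=1$. Since $m\ge t$, w.h.p. $\|A\|^2\lesssim\Gamma$ and $\|y\|\lesssim\Gamma^2$. As $K(w)\succeq I$, differentiation shows that $\ell(w)$ and $\hat c(w)$ are $\Gamma^{C}$-Lipschitz on $\{\|w\|\le\Gamma\}$.

The range of $G$ has a deterministic $\Gamma^{-C-1}$-net of size $e^{O(H)}$. Apply Proposition 1 to each net point. If $w$ is $t_0$-plausible, its nearest net point is $t$-plausible, and their estimates differ by at most $1/\Gamma$. By Lemma 3, the right sides of (11) and (12) are at least $1/m$. Both bounds therefore hold for $w$ after enlarging $C_1$.

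It remains to compare them with Proposition 2.

**Case 1:** $V(m)\ge C_3t$. Choose $C_2$ so that, for $T=\lceil C_2t\rceil$, the lower bound in (14) is at least $C_1t\kappa(m)/V(m)$. Then choose $C_3$ so that (12) and (14) both apply. Together with (5), they give (6). Inequality (15) follows from (12) and Lemma 5(d).

**Case 2:** $V(m)<C_3t$. Then $V(m-C_1t)\le(C_1+C_3)t$. For $2C_1t\le T<m$, Lemma 3 gives
$$\kappa(m-T/2)\ge\Big(1+\frac{T/2-C_1t}{(C_1+C_3)t}\Big)\kappa(m-C_1t).$$
For $T=\lceil C_4t\rceil$ with $C_4$ large, (11) and (13) imply (6).

The total failure probability is at most $Ce^{O(H)-t}\le\delta$. ∎

### F. Lower Bound (Proof of Theorem 4)

Write the sensing matrix as $[A\ \ Y]$, where $Y$ has $2d$ columns. In Steps 1 and 2, the objects in (4) refer to $A$ and $z$. Take $t=C'd$ with $C'$ large, and assume $V\gg t$.

**Step 1: Geometry of the added coordinates.** Let $J=Y^T\Theta_mY$, and let $\varepsilon>0$ be a small absolute constant. We claim that, with probability at least $1/2$,
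$$\|\kappa J-I\|\le\varepsilon,\qquad\phi(v):=\|v\|^2+\|W_mYv\|^2\gtrsim\frac mV\|v\|^2\quad\text{for all }v. \tag{27}$$
The first bound follows from Lemma 5(a) and (b), Lemma 1(a), and a $1/4$-net.

For the second, fix a unit vector $v$. Append a block $B$ of $q=\lceil Ct\rceil$ rows to both matrices, and put $k=m+q$. Let $g\in\mathbb R^k$ be the extension of $Yv$. It is standard Gaussian and independent of $A_k$.

Apply Lemma 2 with data vector $g$. Given the first $m$ rows, its residual is distributed as $\mathcal N(0,\phi(v)I_q)$, and it equals $R(\Theta_kg)_B$. Lemmas 1 and 5(c) show that w.h.p.
$$\phi(v)\asymp m\kappa^2\|\Theta_kg\|^2. \tag{28}$$

Lemma 5 gives $\operatorname{tr}\Theta_k^2\lesssim1/(\kappa^2V)$. For the reverse bound, take $j=V(k)/2$ and $\eta=j\kappa(k-j)\asymp\kappa V$. Lemma 3 gives $\kappa(k-j)\ge\frac32\kappa(k)$. By Lemma 5(a) and (17),
$$\eta\operatorname{tr}\Theta_k^2\ge\operatorname{tr}\Theta_k-\operatorname{tr}(K_k+\eta I)^{-1}\ge\frac1{4\kappa(k)}.$$
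Thus $\operatorname{tr}\Theta_k^2\asymp1/(\kappa^2V)$, whereas $\|\Theta_k\|^2\lesssim1/(\kappa V)^2$. Lemma 1(a) and (28) give $\phi(v)\asymp m/V$ w.h.p.

These constants do not depend on $C'$. Take a union bound over a net of sufficiently small absolute mesh, which has size $e^{O(d)}$. Since $\sqrt\phi$ is a norm, the two-sided estimate extends to the whole sphere. This proves (27).

**Step 2: Reduction to denoising.** Fix a matrix satisfying (27), and draw $x$ uniformly from $\{0,1\}^d$. Let $b$ be the last $2d$ coordinates of $c$. Then $y-Yb\sim\mathcal N(0,K_m)$ is independent of $(x,b)$. Hence
$$\xi=J^{-1}Y^T\Theta_my$$
is sufficient for $(x,b)$, and $\xi-b\sim\mathcal N(0,J^{-1})$.

Put $b_x=\mathbb E[b\mid\xi,x]=\operatorname{Cov}(b\mid\xi,x)J\xi$. Then $\|b_x\|\le\kappa\|J\|\|\xi\|\le2\|\xi\|$. The oracle estimate is $\Psi(b_x)$, where
$$\Psi(v)=\big(W_m(y-Yv),\,v\big).$$
Given $\hat c$, project it onto the affine range of $\Psi$, take the preimage, and project that onto the ball of radius $2\|\xi\|$. Call the result $\hat b$. It does not use $x$, and (27) gives
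$$\|\hat c-\Psi(b_x)\|^2\gtrsim\frac mV\|\hat b-b_x\|^2. \tag{29}$$

Let $f(s)$ be the minimum mean squared error for estimating $(x_1u_1,(1-x_1)u_2)$ in $\mathcal N(0,I_2/s)$ noise, where $x_1$ is a fair bit and $u_1,u_2$ are standard Gaussian. This function is continuous. At $s=1$, revealing the bit gives error $1/2$. Both bit values have positive posterior probability, and they give different posterior means almost surely. Therefore $f(1)>1/2$.

By orthogonality, and monotonicity of the minimum error in the noise covariance,
$$\mathbb E\|\hat b-b_x\|^2=\mathbb E\|\hat b-b\|^2-\mathbb E\|b_x-b\|^2\ge d\kappa\Big(f(1+\varepsilon)-\frac1{2-\varepsilon}\Big)\gtrsim d\kappa$$
for small enough $\varepsilon$. Also, $\mathbb E\|\hat b-b_x\|^4\lesssim\mathbb E\|\xi\|^4\lesssim d^2\kappa^2$.

Apply the Paley–Zygmund inequality, use (29), and average over the matrix. For some $x^*$, with probability at least an absolute constant $p_0>0$,
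$$\|\hat c-\Psi(b_{x^*})\|^2\gtrsim\frac{dm\kappa}V. \tag{30}$$

**Step 3: Conversion to measurements.** Now let $E_k$ and $S_k$ refer to $G(x^*)$. For this scale, the two functions in (10) take the values $\kappa$ and $V+d/4$ at $s=m+d/2$. By Lemma 3, they are of order $\kappa$ and $V$ throughout $[m-d,m]$.

Fix an integer $0\le T\le d$ and put $k=m-T$. The matrix $S_k-S_m$ has rank at most $T$ and lies between $0$ and $S_k$. For $C'$ large, Lemma 5(d) shows that, outside probability $p_0/2$, we have $E_m\asymp m\kappa$ and
$$\frac mkE_k-E_m\le T\|S_k\|+\frac{TE_k}k\lesssim\frac{Tm\kappa}V.$$
Take $T=\lfloor\varepsilon_0d\rfloor$ with $\varepsilon_0$ small. Comparison with (30) and (5) proves both assertions. ∎

### G. Proof of Proposition 5

The hypothesis implies $n\ge400m^2$. Thus $\mathcal I$ carries at most a fraction $4m/n\le1/(100m)$ of $\|z\|^2$.

Put $P(x)=A\,\mathrm{Diag}(G(x))^2A^T$. Lemma 1(a) gives $\|P(0)\|\le\operatorname{tr}P(0)\le5m\|z\|^2$, outside probability $2e^{-m}$. The smallest singular value of an $m\times4m$ standard Gaussian matrix is at least $\sqrt m/2$, outside probability $e^{-m/8}$ [17]. Therefore
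$$P(1)\succeq\frac{\|z\|_1^2}{64m}I\succeq6m\|z\|^2I\succ P(0).$$
By convexity of the square, $P(x)\preceq(1-x)P(0)+xP(1)\prec P(1)$ for $x<1$.

Since $\|G(x)\|_1=\|z\|_1$, minimizing (3) over $u$ leaves
$$\tfrac\lambda2\,y^T(P(x)+\lambda I)^{-1}y+\mu\|z\|_1.$$
For $y\ne0$, this is uniquely minimized at $x=1$. The reconstruction $G(1)\odot u$ is supported on $\mathcal I$. ∎
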